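# Frobenius-Optimal Two-Sided Preconditioning is Exact for Two Blocks and Can Lose an Almost Linear Factor for Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Doğan, Ergür and Tsigaridas compute block-diagonal preconditioners by minimizing the Frobenius condition number, a smooth substitute for the Euclidean condition number $\kappa$. We determine the worst-case cost of this substitution. We consider invertible complex $n\times n$ matrices, preconditioned from both sides with $d$ blocks of nearly equal size, for which the Frobenius minimum is attained.

For $d\le2$, every Frobenius minimizer also minimizes $\kappa$. For $3\le d\le n$, the worst-case ratio between its Euclidean condition number and the optimal one is
$$\Theta\Big(\frac{n\log(1+J)}{J\log n}\Big),\qquad J=\frac{\log n}{\log(d-1)}.$$
For every fixed $d\ge3$ this is $\Theta(n\log\log n/\log^2n)$. For $d=n^{o(1)}$ our upper and lower bounds differ by a factor $2+o(1)$.

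The lower bound holds, up to a constant, for inputs with $\kappa\le1.01$ and for approximate minimizers. There are also such inputs on which exact minimization raises the worst-case number of LSQR iterations from $O(1)$ to $n^{2/3-o(1)}$, at constant accuracy and in exact arithmetic. The exponent $2/3$ is optimal.

## 1. Introduction

Consider a linear system $Ax=b$ with $A\in\mathrm{GL}_n(\mathbb C)$. The standard bounds on its sensitivity, and on the cost of solving it iteratively, depend on the *Euclidean condition number* $\kappa(A)=\|A\|\,\|A^{-1}\|$. Two-sided preconditioning replaces $A$ by $XAY^{-1}$. We take $X$ and $Y$ to be block-diagonal with $d$ blocks each, and write $\kappa^\star(A)$ for the infimum of $\kappa(XAY^{-1})$.

Doğan, Ergür and Tsigaridas [DET25] proved that this minimization problem is geodesically convex for all unitarily invariant norms. Their algorithms need a smooth objective, so they minimize the *Frobenius condition number* $\kappa_F(A)=\|A\|_F\|A^{-1}\|_F$. They support this choice by experiments and by the inequalities $\kappa\le\kappa_F\le n\kappa$. For a Frobenius minimizer $B=XAY^{-1}$, these give
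$$\kappa(B)\le n\,\kappa^\star(A).\tag{1}$$
We determine how far (1) can be improved, for every number of blocks.

### Near-optimal block scaling

The classical theory suggests that the factor $n$ should be replaced by a function of $d$. For positive definite matrices, van der Sluis [vdS69] showed that Jacobi scaling is optimal within a factor $n$. Demmel [Dem83, Dem23] showed that block Jacobi scaling is optimal within a factor $d$, whatever the block sizes. With two blocks it is exactly optimal, by work of Forsythe and Straus [FS55] and of Eisenstat, Lewis and Schultz [ELS82].

Part of this picture survives. A Frobenius-optimal *left* preconditioner loses at most $\sqrt d$, and a two-sided one loses nothing when $d=2$. With three blocks, however, the two-sided loss is of order $n\log\log n/\log^2n$.

### Substitutes for the condition number

Minimizing a Frobenius norm over scalings goes back to Osborne's balancing [Osb60]. Watkins [Wat06] showed that balancing can harm eigenvalue computations. Ghadimi et al. [GJS+25] study optimal scalings for another smooth measure, the $\omega$-condition number, and compare them experimentally with $\kappa$-optimal scalings. For Kronecker preconditioners of positive definite matrices, Li [Li26] characterizes when the nearest preconditioner in the affine-invariant metric is $\kappa$-optimal, and gives a $6\times6$ example where it is not. For two-sided block scaling with the objective $\kappa_F$, we know of no published improvement of (1) and no published lower bound.

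Section 2 states the results. Section 3 describes the Frobenius minimizers. Section 4 proves the upper bounds, and Section 5 constructs the examples.

## 2. The Frobenius optimum through the lens of the block count

### 2.1. Setting

Partition the rows into $d$ blocks and the columns into $d$ blocks, with sizes differing by at most one. The upper bounds do not use this condition on the sizes. A *scaling* of $A\in\mathrm{GL}_n(\mathbb C)$ is a matrix $XAY^{-1}$ with $X,Y$ invertible and block-diagonal. Let $\kappa_F^\star(A)$ be the infimum of $\kappa_F$ over all scalings. A scaling that attains it is *Frobenius-optimal*.

Logarithms are natural. For $3\le d\le n$ put
$$q=d-1,\qquad J=\frac{\log n}{\log q},\qquad \rho=\rho(n,d)=\frac{n\log(1+J)}{J\log n}.$$
Then $1<J\le\log_2n$, and $J\to\infty$ means $d=n^{o(1)}$. Also put
$$\gamma(x)=x-x^{-1},\qquad \Psi(K)=\max_{1\le x\le K}\gamma(x)\log(K/x).$$
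For $K>1$ we have $0<\Psi(K)\le K/e$, and $\Psi(K)/K\to1/e$ as $K\to\infty$.

### 2.2. Precise statement of the bounds

**Theorem 2.1 (Two blocks).** *If $d\le2$, every Frobenius-optimal scaling $B$ of $A$ satisfies $\kappa(B)=\kappa^\star(A)$.*

**Theorem 2.2 (Upper bound).** *Let $3\le d\le n$, let $B$ be a Frobenius-optimal scaling of $A$, and let $K=\kappa^\star(A)$. Then $\kappa(B)\le CK\rho$ for an absolute constant $C$. As $J\to\infty$, uniformly in $A$,*
$$\kappa(B)\le\big(\Psi(K)+o(1)K\big)\rho.$$

We prove both theorems in Section 4. Our main result is the matching construction.

**Theorem 2.3 (Lower bound).** *Fix $K>1$. There is $c_K>0$ such that the following holds for all large $n$ and all $3\le d\le n$. Some $A\in\mathrm{GL}_n(\mathbb C)$ with $\kappa(A)\le K$ has a Frobenius-optimal scaling, and every scaling $B'$ of $A$ with*
$$\log\kappa_F(B')\le\log\kappa_F^\star(A)+(\log n)^{-2}$$
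*satisfies $\kappa(B')\ge c_K\rho$. As $J\to\infty$, one can replace $c_K$ by $(\frac12-o(1))\Psi(K)$.*

The proof is in Section 5.3. The theorem applies to any algorithm that minimizes $\log\kappa_F$ to this accuracy, including the two-sided gradient descent of [DET25, Theorem 2.6].

Combining the last two theorems, and letting $K$ grow slowly in the lower bound, gives the following.

**Corollary 2.4.** *For $3\le d\le n$, the supremum of $\kappa(B)/\kappa^\star(A)$ over all $A$ and all Frobenius-optimal scalings $B$ of $A$ is $\Theta(\rho)$. As $J\to\infty$, it lies between $(\frac1{2e}-o(1))\rho$ and $(\frac1e+o(1))\rho$.*

We do not determine the constant within this factor of two.

### 2.3. Consequences for iterative solvers

A few outlying singular values can make $\kappa$ large without slowing down a Krylov method. The next theorem shows that the iteration count can suffer too. In exact arithmetic and with zero initial guess, the $k$-th LSQR iterate minimizes $\|b-Bx\|$ over
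$$\mathcal K_k=\operatorname{span}\{(B^*B)^jB^*b:0\le j<k\}.$$

**Theorem 2.5.** *Fix $K>1$. For all large $n$ and all $3\le d\le n$, there is $A$ with $\kappa(A)\le K$ that has a Frobenius-optimal scaling and the following property. For each such scaling $B$ there is $b\ne0$ with*
$$\min_{x\in\mathcal K_k}\|b-Bx\|\ge\tfrac15\|b\|,\qquad k=\Big\lfloor c'_K\Big(\frac n{J\log n}\Big)^{2/3}\Big\rfloor,$$
*where $c'_K>0$ depends only on $K$. Conversely, on any Frobenius-optimal scaling of any $A$, LSQR reaches relative residual $\varepsilon<1$ in $O((n\kappa^\star(A))^{2/3}\log(2/\varepsilon))$ iterations.*

Without preconditioning, the matrix in the first assertion needs only $O(K\log(2/\varepsilon))$ iterations. We prove Theorem 2.5 in Section 5.4.

### 2.4. Outline of the argument

The optimality condition for $\kappa_F$ is a conservation law, in which a singular value $\sigma$ acts as a flow of size $\gamma(\sigma^2)$. Suppose $\kappa^\star$ is bounded. Then a large flow has to split into small flows before it can return to its source. With $d$ blocks it can split into only $d-1$ parts at a time, so this takes about $J$ steps. The dimension then limits the flow to order $n/(J\log n)$.

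The remaining factor $\log J$ arises because a triangular matrix can have squared norm much larger than the flow through it. This is a matrix form of the classical inequality for Dirichlet norms,
$$\Big|\sum_{k=1}^pc_k\Big|^2\le(1+\log p)\sum_{k=1}^pk|c_k|^2,$$
which is asymptotically sharp for $c_k=1/k$.

## 3. Balanced matrices

Following Braatz and Morari [BM94], associate with $B$ the matrix
$$M=M(B)=\begin{pmatrix}0&B\\B^{-1}&0\end{pmatrix}.$$
Scaling $B$ conjugates $M$ by $X\oplus Y$. We have $M^2=I$, and hence
$$MM^*-M^*M=\gamma(MM^*)=-\gamma(M^*M)=\gamma(BB^*)\oplus\big(-\gamma(B^*B)\big).\tag{2}$$

Let $E_a$ be the coordinate projector of $\mathbb C^{2n}$ onto the $a$-th row block together with the $a$-th column block. Call $B$ *balanced* if all diagonal blocks of $\gamma(BB^*)$ and $\gamma(B^*B)$ vanish. In that case
$$\operatorname{tr}\big(H(MM^*-M^*M)\big)=0\quad\text{whenever $H$ commutes with every $E_a$.}\tag{3}$$

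Call $B$ *normalized* if $\|B\|_F=\|B^{-1}\|_F$. Every invertible matrix has a normalized positive multiple. A balanced matrix is normalized, since $\operatorname{tr}\gamma(BB^*)=0$.

The next lemma is a quantitative form of the Kempf–Ness criterion [KN79]; compare [DET25, Lemma 2.4].

**Lemma 3.1.** *(i) A normalized Frobenius-optimal scaling is balanced.*

*(ii) Let $B$ be balanced and let $B'$ be a scaling of $B$. There is $B''=cUB'V$, with $c>0$ and $U,V$ unitary, such that*
$$\|B''-B\|_F^2+\|B''^{-1}-B^{-1}\|_F^2\le2\big(\kappa_F(B')-\kappa_F(B)\big).$$
*In particular, $B$ is Frobenius-optimal.*

*Proof.* We have $\|M(B)\|_F^2\ge2\kappa_F(B)$, with equality if $B$ is normalized. Thus a normalized optimum minimizes $\|M\|_F$ over all scalings. Differentiating $\|e^{tH}Me^{-tH}\|_F^2$ at $t=0$, for all block-diagonal Hermitian $H=H_1\oplus H_2$, proves (i).

For (ii), normalize $B'$ and use the polar decompositions of the two scaling matrices. This gives $B''$ with $M(B'')=e^HMe^{-H}$ for such an $H$. Work in an orthonormal eigenbasis of $H$, with eigenvalues $h_i$. By (3), $\sum_{i,j}|M_{ij}|^2(h_i-h_j)=0$. The inequality $(e^z-1)^2\le e^{2z}-1-2z$, applied with $z=h_i-h_j$, now gives
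$$\|M(B'')-M\|_F^2\le\|M(B'')\|_F^2-\|M\|_F^2.\qquad\square$$

For comparison we record the one-sided bound, which rests on the same inequality as Demmel's theorem.

**Proposition 3.2.** *If $\kappa_F(B)\le\kappa_F(XB)$ for all invertible block-diagonal $X$, then $\kappa(B)\le\sqrt d\,\kappa(XB)$ for all such $X$.*

*Proof.* Normalize $B$ and put $P=BB^*$. As in Lemma 3.1(i), $P$ and $P^{-1}$ have the same block-diagonal part $P_0$. Taking the block-diagonal part does not increase the norm, and $P\preceq dP_0$. Hence $\|X^{-*}P^{-1}X^{-1}\|\ge\|X^{-*}PX^{-1}\|/d$, so
$$\kappa(XB)^2\ge\frac{\|XPX^*\|\,\|X^{-*}PX^{-1}\|}d\ge\frac{\|XP^2X^{-1}\|}d\ge\frac{\|P\|^2}d.$$
Symmetrically, $\kappa(XB)^2\ge\|P^{-1}\|^2/d$. Take the geometric mean. $\square$

## 4. Upper bounds

### 4.1. Setup

In this section $B$ is balanced, $M=M(B)$, and $K>\kappa^\star(B)$. The theorems follow from Lemma 3.1 by letting $K$ decrease to $\kappa^\star(B)$.

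Choose a scaling with condition number at most $K$, and multiply it by a scalar so that it has the same operator norm as its inverse. The polar decomposition gives a Hermitian $H$, commuting with every $E_a$, such that
$$\|e^HMe^{-H}\|^2\le K.\tag{4}$$
Frobenius optimality gives $\|M\|_F^2\le2nK$.

Write $M=\sum_i\sqrt{x_i}\,u_iv_i^*$ for a singular value decomposition, with $x_1\ge\dots\ge x_{2n}$. Then $x_n\ge1\ge x_{n+1}$ and $\kappa(B)\le x_1$. For any matrix $N$, let $S_k(N)$ be the sum of its $k$ largest squared singular values, padded with zeros if necessary. We write $\Pi_{\mathcal V}$ for the orthogonal projector onto a subspace $\mathcal V$.

### 4.2. A budget for the singular values

We use the following convexity statement [DET25, Proposition 5.2]: for Hermitian $H_1,H_2$ and $N\neq0$, the function $t\mapsto\log\|e^{tH_1}Ne^{tH_2}\|$ is convex.

**Lemma 4.1.** *For $1\le k\le2n$,*
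$$\sum_{i\le k}\big(\log(x_i/K)+2u_i^*Hu_i-2v_i^*Hv_i\big)\le0.\tag{5}$$
*Moreover,*
$$\int_0^\infty\max_{k\ge0}\big(S_k(M)-kKe^t\big)\,dt\le n\Psi(K).\tag{6}$$

*Proof.* Put $M_t=e^{tH}Me^{-tH}$. The function $g(t)=\log\|\bigwedge^kM_t\|^2$ is convex, and $g(1)\le k\log K$ by (4). Let $U_k$ and $V_k$ have the first $k$ left and right singular vectors as columns. Then
$$g(t)\ge\log|\det(U_k^*M_tV_k)|^2,$$
with equality at $t=0$. The derivative of the right side at zero is $2\sum_{i\le k}(u_i^*Hu_i-v_i^*Hv_i)$. This number is therefore a subgradient of $g$ at zero, which proves (5).

Reading off the positive and negative parts in (2), we get
$$MM^*-M^*M=\sum_{i\le n}\gamma(x_i)(u_iu_i^*-v_iv_i^*).$$
The weights $\gamma(x_i)$, $i\le n$, are nonnegative and nonincreasing. Apply summation by parts to (5) with these weights. The terms containing $H$ cancel by (3), leaving $\sum_{i\le n}\gamma(x_i)\log(x_i/K)\le0$. Each term with $x_i\le K$ is at least $-\Psi(K)$, so
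$$\sum_{x_i>K}\gamma(x_i)\log(x_i/K)\le n\Psi(K).$$
The integrand in (6) equals $\sum_i(x_i-Ke^t)_+$. For $x>K\ge1$,
$$\int_0^\infty(x-Ke^t)_+\,dt=x\log(x/K)-(x-K)\le\gamma(x)\log(x/K).$$
This proves (6). $\square$

Restricting (6) to $0\le t\le\frac12\log n$ gives, for every $k$,
$$S_k(M)\le\frac{2n\Psi(K)}{\log n}+kK\sqrt n.\tag{7}$$

*Proof of Theorem 2.1.* We use the reflection argument of [FS55, ELS82]. Put $\Omega=E_1-E_2$, with $E_2=0$ if $d=1$. Since $B$ is balanced,
$$\Omega\gamma(M^*M)\Omega=-\gamma(M^*M)=\gamma(MM^*).$$
As $\gamma$ is injective on $(0,\infty)$, it follows that $\Omega M^*M\Omega=MM^*$.

Let $k$ be the multiplicity of $x_1$. Then $\Omega$ maps the span of $v_1,\dots,v_k$ onto the span of $u_1,\dots,u_k$. It commutes with $H$, so the terms containing $H$ in (5) cancel. Thus $\kappa(B)\le x_1\le K$. $\square$

### 4.3. A large norm forces a large flow across a cut

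A *cut* is the spectral projector $Q$ of $H$ for a half-line $(-\infty,s)$ or $(-\infty,s]$. It commutes with every $E_a$. Put $Q^\perp=I-Q$. Since $\|Q^\perp e^{-H}\|\,\|e^HQ\|\le1$, inequality (4) gives
$$\|Q^\perp MQ\|^2\le K.\tag{8}$$
The opposite corner $QMQ^\perp$ may be large.

**Lemma 4.2.** *Let $p\ge2$ be an integer, and let $\varphi$ be the maximum of $S_{2p}(QMQ^\perp)$ over all cuts. Then*
$$\|M\|\le2p\sqrt K+\sqrt{\big(\varphi+S_{2p}(M)/p\big)\big(\log(1+p)+3\big)}.$$

*Proof.* Let $\nu$ be the average of the spectral measures of $H$ at $u_1$ and at $v_1$. Its quantiles of orders $1/p,\dots,(p-1)/p$ split $\mathbb R$ into fewer than $2p$ consecutive sets $I_1<I_2<\cdots$. Each is either a point or an open interval of measure at most $1/p$.

Let $P_a$ be the spectral projector for $I_a$, and put
$$\alpha_a=\|P_au_1\|^2,\qquad\beta_a=\|P_av_1\|^2,\qquad c_{ab}=\frac{|u_1^*P_aMP_bv_1|}{\sqrt{\alpha_a\beta_b}},$$
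with $c_{ab}=0$ if the denominator vanishes. Then $\|M\|\le\sum_{a,b}c_{ab}\sqrt{\alpha_a\beta_b}$. The $c_{ab}$ are the moduli of the entries of a compression of $M$ to two orthonormal families of fewer than $2p$ vectors. Therefore
$$\sum_{a,b}c_{ab}^2\le S_{2p}(M),\qquad\sum_{a\le l<b}c_{ab}^2\le\varphi\quad\text{for every }l.\tag{9}$$

If $a>b$, or if $a=b$ and $I_a$ is a point, then $c_{ab}\le\sqrt K$ by the argument for (8). These pairs contribute at most $2p\sqrt K$. Let $\sum'$ run over the remaining pairs.

Divide $[0,1]$ into consecutive intervals of lengths $\nu_a=(\alpha_a+\beta_a)/2$, with midpoints $y_a$. Put $w_{ab}=y_b-y_a+1/p$. Writing $y_b-y_a$ as a sum of consecutive differences and using (9), we find
$${\sum}'c_{ab}^2w_{ab}\le\varphi+S_{2p}(M)/p.$$
By the Cauchy–Schwarz inequality, it remains to show that $\sum'\alpha_a\beta_b/w_{ab}\le\log(1+p)+3$.

The diagonal pairs in $\sum'$ have $\alpha_a\beta_a\le\nu_a^2\le\nu_a/p$, so they contribute at most $1$.

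For the other pairs, let $g:[0,1]\to[-1,1]$ equal $(\alpha_a-\beta_a)/(2\nu_a)$ on the $a$-th interval, and put $\omega(t)=1/(|t|+1/p)$. By Jensen's inequality, the pairs $a<b$ contribute at most
$$\iint_{0<y<z<1}(1+g(y))(1-g(z))\,\omega(z-y)\,dy\,dz.$$
Expand the product. The constant term gives at most $\log(1+p)$. The linear terms give
$$\int_0^1g(y)\log\frac{1-y+1/p}{y+1/p}\,dy\le\int_0^1\Big|\log\frac{1-y}y\Big|\,dy=2\log2<2.$$
The quadratic term is $-\frac12\iint_{[0,1]^2}g(y)g(z)\omega(z-y)\,dy\,dz$. It is nonpositive, because $\omega(t)=\int_0^\infty e^{-s/p}e^{-s|t|}\,ds$ is a positive definite function. $\square$

### 4.4. A large flow spreads slowly

The number of blocks enters through the next lemma. The identity $M^2=I$ is what gives the growth rate $d-1$ in place of $d$.

**Lemma 4.3.** *Let $d\ge3$. For every cut $Q$ and all integers $s\ge1$ and $j\ge0$,*
$$S_{6sq^j}(M)\ge2j\Big(S_s(QMQ^\perp)-14K\sqrt{nsq^j}\Big).$$

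*Proof.* Put $\varphi=S_s(QMQ^\perp)$. We first show that, for $k\ge0$ and $k'=qk+ds$,
$$S_{k'}(QMQ)\ge S_k(QMQ)+\varphi-8K\sqrt{nk'}.\tag{10}$$

Choose $\mathcal F\subseteq\operatorname{ran}Q$, of dimension at most $k$, such that $N=QM\Pi_{\mathcal F}$ has $\|N\|_F^2=S_k(QMQ)$. Put $\theta=3K\sqrt{n/k'}$. Let $\mathcal S$ be spanned by the left singular vectors of $N$ whose squared singular values are at least $\theta$. Then $\mathcal S\subseteq\operatorname{ran}Q$, $\dim\mathcal S\le k$, and
$$\|\Pi_{\mathcal S}N\|_F^2\ge S_k(QMQ)-k\theta.$$

The matrix $M$ is small on $\mathcal S$. Indeed, $M^2=I$ gives $MN=\Pi_{\mathcal F}-MQ^\perp M\Pi_{\mathcal F}$. By (8),
$$\|MN\|_F\le\sqrt{2n}+\sqrt K\,\|M\|_F\le2K\sqrt{2n}.$$
Since $\theta\Pi_{\mathcal S}\preceq NN^*$, we obtain $\|M\Pi_{\mathcal S}\|_F^2\le8nK^2/\theta$.

Choose $\mathcal S_0\subseteq\operatorname{ran}Q$, of dimension at most $s$, with $\|\Pi_{\mathcal S_0}MQ^\perp\|_F^2=\varphi$. Set
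$$\mathcal W=\sum_{a=1}^dE_a(\mathcal S+\mathcal S_0)\subseteq\operatorname{ran}Q.$$
This space contains $\mathcal S+\mathcal S_0$, and its projector commutes with every $E_a$. By (3),
$$\|M\Pi_{\mathcal W}\|_F^2=\|\Pi_{\mathcal W}MQ\|_F^2+\|\Pi_{\mathcal W}MQ^\perp\|_F^2\ge S_k(QMQ)-k\theta+\varphi.$$

Let $\mathcal F'$ be the orthogonal complement of $\mathcal S$ in $\mathcal W$. Its dimension is at most $(d-1)\dim\mathcal S+ds\le k'$. Removing $\mathcal S$ and applying (8) once more gives
$$\|QM\Pi_{\mathcal F'}\|_F^2\ge S_k(QMQ)+\varphi-k\theta-\frac{8nK^2}\theta-K\min(k',2n).$$
The three errors total at most $(3+\frac83+\sqrt2)K\sqrt{nk'}$. This proves (10).

Iterate (10) from $k_0=0$. After $j$ steps, $k_j=ds(q^j-1)/(d-2)\le3sq^j$. Hence
$$S_{3sq^j}(QMQ)\ge j\big(\varphi-14K\sqrt{nsq^j}\big).$$
The same argument applies to the pair $(M^*,Q^\perp)$ and gives the same bound for $Q^\perp MQ^\perp$. The two compressions have orthogonal domains, so their contributions to $S_{6sq^j}(M)$ add. $\square$

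*Proof of Theorem 2.2.* For bounded $J$, use (7) with $k=1$. Now let $J\to\infty$ and take $p=\lceil J\log J\rceil$. Then $2p\le\log^2n$ once $J$ is large. Let $\varphi$ be as in Lemma 4.2, and put $L=\log(n/\log^8n)$.

For $0\le t\le L$, apply Lemma 4.3 with $s=2p$ and $j(t)=\lfloor(L-t)/\log q\rfloor$. It shows that the integrand in (6) is at least
$$2j(t)\Big(\varphi-\frac{14Kn}{\log^3n}\Big)-\frac{6Kn}{\log^6n}.$$
Moreover,
$$\int_0^L2j(t)\,dt\ge\frac{L^2}{\log q}-2L=(1-o(1))J\log n.$$
Since $J=O(\log n)$, inequality (6) yields
$$\varphi\le\big(\Psi(K)+o(1)K\big)\frac n{J\log n}.$$
By (7), $S_{2p}(M)/p=o(1)Kn/(J\log n)$. Also $\log(1+p)+3=(1+o(1))\log(1+J)$ and $p^2=o(\rho)$. Lemma 4.2 now gives
$$\kappa(B)\le\|M\|^2\le\big(\Psi(K)+o(1)K\big)\rho.\qquad\square$$

## 5. Lower bounds

Fix $K>1$. Implied constants in this section may depend on $K$. Let $x_*\in(1,K)$ attain the maximum defining $\Psi(K)$, and put
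$$f=\gamma(x_*),\qquad\eta=\log(K/x_*),\qquad\text{so that }f\eta=\Psi(K).$$

### 5.1. Balanced matrices from networks

The conservation law below is a variant of the moment map equation for quiver representations [Kin94].

**Definition 5.1.** A *network* is a finite directed bipartite multigraph, with *row* and *column* vertices, together with the following data.

- Each edge $e$ has an invertible $p_e\times p_e$ matrix $T_e$. Its *signed flow* is $\gamma(T_eT_e^*)$ at its head and $-\gamma(T_e^*T_e)$ at its tail.
- The edges at each vertex $v$ are divided into at most $d$ ordered lists, called *slots*. In every slot the sizes $p_e$ sum to the same number $p_v$, the *width* of $v$.
- The flow of a slot is the direct sum of its signed flows. At each vertex, the flows of the slots sum to zero.

The *size* of the network is $\sum_ep_e$. Unless we say otherwise, each edge has a slot to itself.

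A *gauge* assigns to each vertex a matrix $Z_v\in\mathrm{GL}_{p_v}(\mathbb C)$ that is block-diagonal for the decomposition of every slot at $v$. It replaces $T_e$ by $Z_{\rm head}T_eZ_{\rm tail}^{-1}$, using the blocks that belong to $e$. An edge is *tame* if $\|T_e\|^2\le K$ and $\|T_e^{-1}\|^2\le K$.

**Lemma 5.2.** *Suppose that some gauge makes all edges of a network of size $n'$ tame. Assume either that all widths are $1$ and $n'\le n/2$, or that all widths are $1$ or $p$ and $n'+2pd\le n$. Then there is a balanced $B\in\mathrm{GL}_n(\mathbb C)$ that has a scaling $A$ with $\kappa(A)\le K$. The singular values of $B$ include those of $T_e$ for every column-to-row edge, and those of $T_e^{-1}$ for every row-to-column edge.*

*Proof.* Let $\Sigma$ be the direct sum of the matrices $T_e^{\pm1}$ just listed. Group its rows by row vertex and slot, and its columns by column vertex and slot. Then $\gamma(\Sigma\Sigma^*)$ is the direct sum of the slot flows at the row vertices. Likewise, $-\gamma(\Sigma^*\Sigma)$ is the direct sum of the slot flows at the column vertices.

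At a vertex $v$ with $s$ slots take $\Phi_s\otimes I_{p_v}$, where $\Phi_s$ is the unitary Fourier matrix. Let $U$ and $V$ be the direct sums of these matrices over the row and column vertices, and put $B=U\Sigma V^*$. Both $\gamma(BB^*)$ and $\gamma(B^*B)$ are block-diagonal with respect to the vertices. Within a vertex, the diagonal block of each slot is, up to sign, the average of the slot flows. It is therefore zero.

Consequently $B$ is balanced if each slot lies within one block and distinct slots of a vertex lie in distinct blocks. To arrange this, list the row slots of a given width vertex by vertex, and assign them cyclically to the $d$ blocks. Do the same for the columns. Under the first assumption a block receives at most $\lceil n'/d\rceil$ indices, and under the second at most $n'/d+2p$. In both cases it receives at most $\lfloor n/d\rfloor$. Fill the remaining places by adding an identity matrix as a direct summand.

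Finally, the gauge defines $X=\bigoplus_vI\otimes Z_v$ on the rows, and $Y$ in the same way on the columns. These matrices are block-diagonal and commute with $U$ and $V$, respectively. Thus $A=XBY^{-1}$ has $\|A^{\pm1}\|^2\le K$. $\square$

By Lemma 3.1, this $B$ is a Frobenius-optimal scaling of $A$.

### 5.2. Fans and cables

For a real diagonal matrix $\Gamma$, let $\sigma(\Gamma)$ be the positive diagonal matrix with $\gamma(\sigma(\Gamma)^2)=\Gamma$. An edge *carries* $\Gamma$ if its matrix is $\sigma(\Gamma)$. Its *cost* is $\log(1+\|\Gamma\|)$. The cost bounds $|\log\sigma(\Gamma)_{ii}^2|$ for every $i$.

An *$r$-fan for $\Gamma$* is the following directed tree. Its edges lie on levels $0,\dots,h$, where $h=\lceil\log_qr\rceil$. The edges of level $j$ are indexed by a partition of $\{1,\dots,r\}$ into parts of size at most $\lceil r/q^j\rceil$. Level zero has one part, and each part is split into at most $q$ parts on the next level. The edge indexed by a part $S$ carries $|S|\Gamma/r$.

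Flow is conserved at the internal vertices of the fan, and their degrees are at most $d$. The fan has at most $3r$ edges, and each of its $r$ terminal edges carries $\Gamma/r$. Its *mirror image* is a copy with all edges reversed.

Suppose $\|\Gamma\|\le wr$. An edge of level $j<h$ then costs at most $\log((1+2w)r/q^j)$, and a terminal edge costs at most $\log(1+w)$. So a route through the fan and its mirror image costs at most
$$\frac{\log^2r}{\log q}+2\log r+2(h+1)\log(1+2w).\tag{11}$$

A *cable* with flow $\delta\in\mathbb R$ and length $m$ is built as follows. Put $r=\lfloor|\delta|/f\rfloor+1$, and take an $r$-fan for $\delta$ and its mirror image. Join each pair of corresponding terminal edges by a *long path* of $m$ edges carrying $\delta/r$. The cable has size at most $r(m+6)$. Every edge of a long path satisfies $|\log T_e^2|\le\log x_*$.

**Lemma 5.3.** *There is $C_K\ge1$ such that the following holds for large $n$ and $1\le x\le n/\log n$. Some network with all widths $1$ and size at most $C_KxJ\log n$ can be gauged to have only tame edges, and has both a column-to-row edge and a row-to-column edge with $T_e=\sqrt x$.*

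*Proof.* Take a cable with flow $\gamma(x)$ and even length $m$, and identify its two ends. The result is a bipartite network. The two edges at the identified vertex have $T_e=\sqrt x$, and one enters it while the other leaves it. By (11), the fan edges on any route around the network have total cost at most some $\Lambda=O(J\log n)$.

Starting at the identified vertex, choose scalar gauges along both fans so that all their edges become $1$. Then choose gauges inside each long path so that its $m$ edges become equal. The product of the matrices around a route is unchanged. Hence each edge of a long path now satisfies
$$|\log T_e^2|\le\log x_*+\Lambda/m.\tag{12}$$
These edges are tame once $m\ge\Lambda/\eta$. Take the least such even $m$. $\square$

### 5.3. The Toeplitz core

Lemma 5.3 gives examples with $\kappa(B)$ of order $n/(J\log n)$. We gain the factor $\log J$ by passing the flow through a triangular Toeplitz matrix.

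Let $p\ge2$ and $\lambda>0$. Let $N$ be the $p\times p$ matrix with $N_{ij}=\lambda/(j-i)$ for $j>i$ and zeros elsewhere. Let $T$ be its upper right corner of size $p-1$, and put
$$\Delta=\big(\gamma(TT^*)\oplus0\big)-\big(0\oplus\gamma(T^*T)\big).$$
Let $R$ be the $p\times p$ reversal permutation, and let $\|\cdot\|_1$ denote the trace norm.

**Lemma 5.4.** *We have*
$$\|T\|\ge\lambda(\log p-1),\qquad R\Delta R=-\Delta,\qquad\|\Delta\|_1\le2\lambda^2(1+\log p)+8p/\lambda^2.$$

*Proof.* Testing on the all-ones vector gives
$$\|T\|=\|N\|\ge\lambda\sum_{k=1}^{p-1}\frac{p-k}{kp}\ge\lambda(\log p-1).$$
Reversing the rows and columns of a Toeplitz matrix transposes it. This proves the second claim.

Put $c_k=\lambda/k$ for $1\le k<p$, and $c_k=0$ for all other integers $k$. Then
$$(NN^*)_{ij}=\sum_{l\le p}c_{l-i}c_{l-j},\qquad(N^*N)_{ij}=\sum_{l\ge1}c_{i-l}c_{j-l}.$$
The two sums agree when extended over all $l\in\mathbb Z$. Each omitted tail forms a positive semidefinite matrix of trace $\sum_kkc_k^2\le\lambda^2(1+\log p)$. Thus $\|NN^*-N^*N\|_1\le2\lambda^2(1+\log p)$.

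The matrix with entries $1/(1+|i-j|)$ is positive semidefinite, as in the proof of Lemma 4.2. Hence $T+T^*\succeq\lambda I$, and so $\|T^{-1}\|\le2/\lambda$. Since $NN^*=TT^*\oplus0$ and $N^*N=0\oplus T^*T$, the two inverse terms in $\Delta$ add at most $8p/\lambda^2$. $\square$

**Proposition 5.5.** *As $J\to\infty$, there is a balanced $B\in\mathrm{GL}_n(\mathbb C)$ that has a scaling of condition number at most $K$ and satisfies*
$$\min\big(\|B\|^2,\|B^{-1}\|^2\big)\ge\big(\tfrac12-o(1)\big)\Psi(K)\rho.$$

*Proof.* Fix $0<\theta<1$ and set
$$p=\Big\lfloor\frac J{\log^2J}\Big\rfloor,\qquad F=\frac{\theta\,\Psi(K)\,n}{J\log n},\qquad r=\Big\lceil\frac F{p^2}\Big\rceil,\qquad\ell=\Big\lceil\frac{p\log n}{\log K}\Big\rceil.$$
Define $\lambda$ by $2\lambda^2(1+\log p)+1=F$. For large $J$ we have $8p\le\lambda^2\le n$, so $\|\Delta\|_1\le F$. Write $\Delta=O\Gamma O^*$, with $O$ orthogonal and $\Gamma=\operatorname{diag}(\delta_1,\dots,\delta_p)$.

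*The core.* Take a row vertex $u$ and a column vertex $v$, both of width $p$. Add edges $u\to v$ and $v\to u$, each with matrix $T$. Complete their slots with pendant edges that have matrix $1$ and end at new vertices of degree one. At its head a $T$-edge occupies the first $p-1$ coordinates of its slot, and at its tail the last $p-1$. The two slot flows then sum to $\Delta$ at both $u$ and $v$.

*The connection from $u$ to $v$.* Start an $r$-fan for $\Gamma$ at $u$. Continue each terminal edge by a *buffer*, a path of $\ell$ edges carrying $\Gamma/r$. Attach the mirror image of this whole tree to $v$.

Join each pair of corresponding buffer ends by $p$ cables, with flows $\delta_1/r,\dots,\delta_p/r$ and a common odd length $m$ to be chosen. The first edges of these cables share one slot, in this order, and so do their last edges.

Finally, replace the matrix of the fan edge at $u$ by $\sigma(\Gamma)O^*$, and that of the fan edge at $v$ by $RO\sigma(\Gamma)$. Their signed flows at $u$ and $v$ become $-\Delta$ and $R\Delta R=-\Delta$. The flows at their other ends do not change.

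Flow is now conserved everywhere, and $u$ and $v$ have three slots each. Every route from $u$ to $v$ has odd length, so the graph is bipartite. We have constructed a network.

*The first gauge.* Keep the identity at $u$ and $v$. Without the long paths, the connection consists of two trees rooted at these vertices. Choose diagonal gauges along the trees so that the two edges at the roots become $O^*$ and $RO$, and all other tree edges become identities. Then equalize the edges on each long path.

Inequality (12) applies coordinate by coordinate, where $\Lambda$ bounds the cost of a route outside its long path. Since $\|\Gamma\|/r\le p^2$, this cost has three parts:

- the two outer fans cost at most $(1+o(1))J\log n$, by (11);
- the two buffers cost at most $2\ell\log(1+p^2)=o(J\log n)$;
- the two fans inside the cable cost $O(\log^2p)$, by (11).

So an odd length $m=(1+o(1))J\log n/\eta$ makes all long paths tame.

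*The second gauge.* Apply $D=\operatorname{diag}(\lambda,\lambda^2,\dots,\lambda^p)$ at $u$ and $v$. Each core matrix $T$ becomes upper triangular with entries $\lambda^{i-j}/(j-i+1)$ for $j\ge i$. This matrix is within $O(1/\lambda)$ of the identity in norm, so it is tame for large $J$. Keep the pendant edges equal to $1$ by gauging their free ends.

Put $W=O^*DO$. Apply $W$ at all other vertices of the fan that starts at $u$. In each adjoining buffer, apply $W^{1-j/\ell}$ at the vertex reached after $j$ edges. The fan edges are unchanged, and the gauge is the identity where the cables begin. Each buffer edge becomes $W^{-1/\ell}$, which is tame because
$$\|W^{\pm1/\ell}\|^2\le\lambda^{2p/\ell}\le n^{p/\ell}\le K.$$
Treat the tree at $v$ in the same way, with $(RO)^*D(RO)$ in place of $W$. All edges are now tame.

*The size.* The number of long paths is at most
$$r\sum_{i=1}^p\Big(\frac{|\delta_i|}{rf}+1\Big)\le\frac Ff+rp=(1+o(1))\frac Ff.$$
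As $f\eta=\Psi(K)$, their total size is at most $(\theta+o(1))n$. The buffers have total size $2r\ell p=O(F\log n)=o(n)$. The fans and the core have total size $O(F)=o(n)$. Also $pd=n^{o(1)}$. So Lemma 5.2 applies for large $J$.

The singular values of the resulting $B$ include those of both $T$ and $T^{-1}$. By Lemma 5.4,
$$\min\big(\|B\|^2,\|B^{-1}\|^2\big)\ge\lambda^2(\log p-1)^2=\big(\tfrac12-o(1)\big)F\log p=\big(\tfrac\theta2-o(1)\big)\Psi(K)\rho.$$
Let $\theta$ tend to $1$ sufficiently slowly. $\square$

*Proof of Theorem 2.3.* Let $J_0$ be a large constant depending on $K$. For $J\ge J_0$, use Proposition 5.5. For $J<J_0$, use Lemmas 5.2 and 5.3 with $x=n/(2C_KJ\log n)$. In both cases we obtain a matrix $A$ with $\kappa(A)\le K$ and a balanced scaling $B$. Both $\|B\|^2$ and $\|B^{-1}\|^2$ satisfy the lower bound claimed for $\kappa(B')$.

Let $B'$ be as in the theorem. Since $\kappa_F(B)\le nK$, Lemma 3.1(ii) gives $B''$ with $\kappa(B'')=\kappa(B')$ and
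$$\|B''-B\|^2+\|B''^{-1}-B^{-1}\|^2\le\frac{4nK}{\log^2n}.$$
The right side is $o(\rho)$, because $\rho(n,d)\ge\rho(n,3)=\Theta(n\log\log n/\log^2n)$. Hence $\kappa(B')\ge(1-o(1))\kappa(B)$. $\square$

### 5.4. Iteration counts

The lower bound uses Chebyshev extremal points, as in the classical worst-case analysis of conjugate gradients [Gre79]. The upper bound is the standard outlier argument [AL86, SW09].

*Proof of Theorem 2.5.* For $k\ge2$ put $\alpha=k^{-3/2}$, $\beta=k^{1/2}$, and
$$z_j=\alpha+(\beta-\alpha)\sin^2\frac{j\pi}{2k},\qquad0\le j\le k.$$
We have $z_0=\alpha$, and $\alpha j^2\le z_j\le\beta$ for $j\geq1$. Therefore $\sum_j(z_j+z_j^{-1})\le5k^{3/2}$.

Take the disjoint union of the networks of Lemma 5.3 for $x=\max(z_j,z_j^{-1})$, $0\le j\le k$. Its size is at most $5C_Kk^{3/2}J\log n$. For a suitable $c'_K$ and the stated $k$, this is at most $n/2$. Lemma 5.2 gives $A$ and a balanced scaling $B$ such that $BB^*$ has orthonormal eigenvectors $w_j$ with eigenvalues $z_j$.

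Let $L_0,\dots,L_k$ be the Lagrange polynomials for these nodes, and put $b=\sum_j|L_j(0)|^{1/2}w_j$. The sign of $L_j(0)$ is $(-1)^j$. The degree-$k$ Chebyshev polynomial in the variable $(\beta+\alpha-2z)/(\beta-\alpha)$ takes the value $(-1)^j$ at $z=z_j$. Evaluating its interpolation formula at $z=0$ gives
$$\|b\|^2=\sum_j|L_j(0)|=\cosh\Big(k\log\frac{k+1}{k-1}\Big)\le\cosh(2\log3)<5.$$

For $x\in\mathcal K_k$, the residual is $P(BB^*)b$ for a polynomial $P$ with $\deg P\le k$ and $P(0)=1$. By the Cauchy–Schwarz inequality,
$$1=\Big|\sum_jL_j(0)P(z_j)\Big|\le\|b\|\,\|P(BB^*)b\|.$$
So the relative residual is at least $1/5$. By Lemma 3.1(ii), every other Frobenius-optimal scaling differs from $B$ by a scalar and unitary factors. The conclusion therefore holds for it as well.

For the converse, let $B$ be a normalized Frobenius-optimal scaling and put $s=n\kappa^\star(A)$. Both $BB^*$ and its inverse have trace at most $s$. At most $s^{2/3}$ eigenvalues of $BB^*$ exceed $s^{1/3}$, and the others lie in $[s^{-1},s^{1/3}]$.

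Take the product of the factors $1-z/\mu$ over the large eigenvalues $\mu$. It vanishes at these eigenvalues and has modulus at most $1$ on the remaining interval. Multiply it by a shifted Chebyshev polynomial that equals $1$ at zero and has modulus at most $\varepsilon$ on that interval. The total degree is $O(s^{2/3}\log(2/\varepsilon))$. $\square$
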